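# How Many Spikes Does a Hybrid Belief State Need? Sharp Bounds and a Clipped Factored Frontier Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hybrid Factored Frontier algorithm (HFF) for Dynamic Bayesian Networks (DBNs) approximates a distribution over $n$ variables by $\sigma$ point masses, called spikes, plus a product measure, while preserving the marginals. We determine the least worst-case error of one such approximation step. The error is the largest discrepancy on a global state, the domain size is fixed, and $n\to\infty$.

Suppose that, as in HFF, a spike carries at most the probability of its own state. Then the optimal errors for $\sigma=0,1,2$ tend to $1$, $1/2$ and $1/e$, and further spikes gain nothing in the limit until $\sigma$ is of order $n$. Each further power of $n$ gains a factor $e$, and we find the exact transition curves. If spikes may have negative weights, the optimal error is $(1+o(1))/(\sigma+1)$ for every subexponential $\sigma$. We give a deterministic algorithm, the Clipped Factored Frontier, whose one step error is at most $1/(\sigma+1)$ plus any prescribed tolerance. It uses polynomially many arithmetic operations on DBNs of bounded in-degree, whatever their out-degree.

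## 1. Introduction

DBNs describe the probabilistic dynamics of many interacting variables compactly, and they have been used to approximate ODE models of biochemical pathways [2]. With $n$ variables of $K$ values each there are $K^n$ global states, so inference algorithms work with approximate distributions called *belief states*. The Factored Frontier algorithm (FF) [3] uses the product of the marginals. The HFF algorithm of Palaniappan, Akshay, Liu, Genest and Thiagarajan [1] refines this by setting aside explicit probabilities for $\sigma$ global states, the *spikes*.

The argument for spikes in [1] is that a state can suffer a large error only if its true or estimated probability is large, and that few states have this property. This suggests that $\sigma$ well chosen spikes should reduce the one step error to about $1/\sigma$. We ask whether they do. *What is the least worst-case error that $\sigma$ spikes can achieve, if they are chosen in the best possible way?*

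The answer turns on the sign of the spikes. Suppose exactly one of $n$ binary variables equals 1, each with the same probability. No state has probability above $1/n$. Yet the product of the marginals gives probability about $1/e$ to the all-zero state, which never occurs. A positive spike cannot cancel this excess. It can only reduce it by taking mass from other states, each of which has very little.

We therefore compare three kinds of spikes. *Conservative* spikes, which HFF uses, have a weight between 0 and the probability of their state. *Positive* spikes have any nonnegative weight, and *signed* spikes have any weight. In each case the result must be a distribution with the correct marginals. Fix $K$ and $\epsilon<1/e$, with neither $1/\epsilon$ nor $\ln(1/\epsilon)$ an integer, and put $k=\lfloor\ln(1/\epsilon)\rfloor$. Theorem 7 gives the following as $n\to\infty$.

| Kind of spike | Number needed to guarantee error $\epsilon$ for every distribution |
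|---|---|
| conservative | $(1-\epsilon e^k+o(1))\binom nk(K-1)^k$ |
| positive | $(1-e\epsilon+o(1))\,n(K-1)$ |
| signed | $\lfloor 1/\epsilon\rfloor$ |

For binary variables, error $0.01$ thus requires about $0.019\,n^4$ conservative spikes or $0.97\,n$ positive ones, while 100 signed spikes suffice. Error $1/n$ requires $n^{(1+o(1))\ln n}$ conservative spikes, even after one step of a DBN in which every node has at most one parent and two children (Theorem 8).

The signed rate can be attained algorithmically. The *Clipped Factored Frontier* algorithm (CFF) first finds the states that are truly heavy. It then fits the remaining marginals by a product measure whose values are clipped at a threshold. The clipped states become negative spikes. For bounded in-degree both tasks take deterministic polynomial time.

These results concern the one step error, which is the quantity that [1] uses to compare HFF with FF. We bound the cumulative error only for a fixed horizon and for doubly stochastic dynamics. We report no experiments.

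### 1.1. Related work

The only earlier bound we know for this problem is Claim 1 of [1]. It bounds the one step error of HFF by the threshold used to select the spikes. Its proof sketch assumes that the belief state does not overestimate, and Proposition 2 shows that the claim fails as stated. The analyses of Boyen and Koller [4] and of Rebeschini and van Handel [5] concern clusters of variables and other measures of error. Montúfar [6] studies exact representation by mixtures of products. The one-of-$n$ example above is familiar from the correlation gap [7].

A distribution that is a product outside a set of states is called quasi-independent in the theory of contingency tables [8]. Clipped products arise in entropic transport with capacity constraints [9], and the sparsity of maximum entropy solutions under box constraints is well known [10]. Our clipping routine is a form of iterative scaling, analysed by a potential argument as in [11].

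To find heavy states we use prefix search, as in [12], together with an additive approximation of output probabilities. Deterministic polynomial-time approximations of this kind are known for bounded-width formulas over uniform bits [13]. They are also known for shallow quantum circuits [14], where both fan-in and fan-out are bounded. We need arbitrary input probabilities and arbitrary fan-out. Lemma 3 handles these by applying the greedy $L^2$ compression of Yin and Zhang [15], a deterministic form of Maurey's sampling argument, inside a recursion on the in-degree.

### 1.2. Plan of the paper

Section 2 defines hybrid belief states and examines HFF on a simple network. Section 3 presents CFF. Section 4 determines the optimal errors, and Section 5 discusses the limits of the results.

## 2. DBNs and hybrid belief states

Let $V=\{0,\dots,K-1\}$ with $K\ge2$. A *state* is an element of $V^n$, and $\mathbf 0$ is the all-zero state. Distances between states are Hamming distances. A sphere of radius $k$ has
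$$s_k=\binom nk(K-1)^k$$
states, and a ball of radius $k$ has at most $(nK)^k$.

A DBN has a product initial distribution $P^0$ and conditional probability tables $C_i^t(a\mid \mathbf v_{\hat i})$. Here $\hat i$ is the set of parents of variable $i$, and its size is at most $D$. One step of the DBN takes a distribution $B^{t-1}$ to
$$\widehat B^{t}(\mathbf u)=\sum_{\mathbf v}B^{t-1}(\mathbf v)\prod_i C_i^{t}(u_i\mid \mathbf v_{\hat i}).$$
Iterating this map from $P^0$ gives the exact distributions $P^t$. An approximate algorithm replaces $\widehat B^t$ by a simpler $B^t$. Its *one step error* is $\|B^t-\widehat B^t\|_\infty$ and its *cumulative error* is $\|B^t-P^t\|_\infty$.

A *measure* is a nonnegative function $R$ on $V^n$. We write $|R|$ for its mass and $R_i$ for its $i$th marginal. A *product measure* has the form $\prod_i\theta_i(u_i)$ with $\theta_i\ge0$. The product measure with the same marginals as $R$ is
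$$\Pi R(\mathbf u)=r\prod_i\frac{R_i(u_i)}{r},\qquad r=|R|,$$
with $\Pi R=0$ if $r=0$.

A *signed $\sigma$-hybrid* of a distribution $B$ is a distribution $Q=H+G$ such that

- $H$ is a real function with at most $\sigma$ nonzero values;
- $G$ is a product measure;
- $Q_i=B_i$ for every $i$.

The *spikes* are the states where $H\neq0$. The hybrid is *positive* if $H\ge0$ and *conservative* if $0\le H\le B$. In the conservative case $G=\Pi R$ for the *residual* $R=B-H$, so that $Q-B=\Pi R-R$. To *remove* a state will mean to make it a spike carrying its whole probability.

Define
$$E_{\rm con}(n,\sigma)=\sup_B\ \inf_Q\|Q-B\|_\infty,$$
where $Q$ ranges over the conservative $\sigma$-hybrids of $B$. Define $E_{\rm pos}$ and $E_{\rm sgn}$ likewise. All three are nonincreasing in $\sigma$, and $E_{\rm sgn}\le E_{\rm pos}\le E_{\rm con}$.

**Proposition 1.** *Let $R$ have mass $r>0$, and let $\lambda(\mathbf u)$ be the mean distance from $\mathbf u$ under $R/r$. Then*
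$$\Pi R(\mathbf u)\le re^{-\lambda(\mathbf u)}\qquad\text{and}\qquad \Pi R(\mathbf u)\le R(\mathbf u)+r/e .$$

PROOF. We have $\lambda(\mathbf u)=\sum_i(1-R_i(u_i)/r)$, so the first bound follows from $x\le e^{x-1}$. Put $q=R(\mathbf u)/r$. Then $\lambda(\mathbf u)\ge1-q$, and $e^{q-1}-q\le1/e$ on $[0,1]$. □

### 2.1. HFF on a network that does nothing

HFF starts with the empty spike set $S^0$. At time $t\ge1$ it takes
$$S^t=\prod_i\{a:\widehat B^t_i(a)>\eta\},$$
where $\eta$ is the least threshold that leaves at most $\sigma$ states. (We ignore the finite precision of its search for $\eta$.) For $\mathbf u\in S^t$, the weight $H^t(\mathbf u)$ is the part of the sum defining $\widehat B^t(\mathbf u)$ that comes from $\mathbf v\in S^{t-1}$. Finally, $B^t=H^t+\Pi(\widehat B^t-H^t)$. Thus every step of HFF produces a conservative hybrid of $\widehat B^t$.

**Proposition 2.** *Let $K=2$, $n\ge2$ and $1\le\sigma<2^n$. Suppose the variables are initially independent, each equal to 1 with probability $p\in(0,1/2)$, and never change. Then FF is exact, while HFF has $B^t(\mathbf 0)\to1-p$ as $t\to\infty$. If $p=1/n$ and $n$ is large, its one step error at $t=2$ exceeds $0.12$, although $\eta=1/n$.*

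PROOF. The marginals never change, so $\eta=p$ and $S^t=\{\mathbf 0\}$ for $t\ge1$. Put $r_t=1-H^t(\mathbf 0)$. Then $r_1=1$ and $H^{t+1}(\mathbf 0)=B^t(\mathbf 0)$, which gives
$$r_{t+1}=r_t-r_t(1-p/r_t)^n .$$
The sequence decreases and stays above $p$, so it converges to the fixed point $p$. Hence $B^t(\mathbf 0)=1-r_{t+1}\to1-p$.

The error at $\mathbf 0$ in step 2 is $r_2(1-p/r_2)^n$. For $p=1/n$ this tends to $(1-1/e)\exp(-1/(1-1/e))>0.12$. □

Since $P^t(\mathbf 0)=(1-p)^n$, the choice $p=n^{-1/2}$ makes the cumulative error arbitrarily close to 1. The cause is that the product part keeps placing new mass on the spike.

## 3. The Clipped Factored Frontier algorithm

CFF uses two subroutines. Throughout, cost means the number of arithmetic operations and comparisons.

### 3.1. Evaluating the probability of a state

**Lemma 3.** *Let $x_1,\dots,x_N$ be independent variables with given distributions on at most $L$ values. Let $f_1,\dots,f_m$ be $[0,1]$-valued functions, each given by a table over at most $D$ of the variables. For $\delta\in(0,1]$, the expectation $\mathbb E\prod_l f_l$ can be computed deterministically to within $\delta$ at cost $(2NmL/\delta)^{2^{O(D)}}$.*

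PROOF. We use induction on $D$. The case $D=0$ is trivial, and in general we may set constant factors aside.

Let $F_j$ be the product of the factors that involve at least one of $x_1,\dots,x_j$. For an assignment $\mathbf a$ to these $j$ variables, put $g_{\mathbf a}=F_j(\mathbf a,\cdot)$. This function of $x_{j+1},\dots,x_N$ is a product of at most $m$ factors, each involving at most $D-1$ variables. Let $\bar g_j$ be the mean of $g_{\mathbf a}$ over $\mathbf a$. Then $\bar g_N$ is the number we want. Norms and inner products below are those of $L^2$ over the unassigned variables.

Put $M=\lceil2N^2/\delta^2\rceil$. For $j=0,\dots,N$ we construct a list of $M$ assignments, with repetitions allowed, such that the average $A_j$ of their functions satisfies
$$\|A_j-\bar g_j\|\le j\sqrt{2/M}.\tag{1}$$
For $j=0$ we use the empty assignment. For $j=N$, (1) proves the required accuracy.

Given the list for $j$, extend each entry by each value of $x_{j+1}$. Give each of the at most $ML$ candidates the weight $\nu$ equal to $1/M$ times the probability of the new value. Let $A=\sum_{\mathbf y}\nu(\mathbf y)g_{\mathbf y}$. Let $h$ be the product of the factors that occur in $F_{j+1}$ but not in $F_j$. These do not involve $x_1,\dots,x_j$, so
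$$A-\bar g_{j+1}=\mathbb E_{x_{j+1}}\big[h\,(A_j-\bar g_j)\big].$$
Since $0\le h\le1$, Jensen's inequality gives $\|A-\bar g_{j+1}\|\le\|A_j-\bar g_j\|$.

It remains to compress the candidates. Each $\langle g_{\mathbf y},g_{\mathbf y'}\rangle$ is the expectation of a product of at most $2m$ factors on at most $D-1$ variables each. Compute all these numbers recursively to within $1/(16M)$.

Now choose candidates $\mathbf y_1,\dots,\mathbf y_M$ in turn, and write $U_l=\sum_{q\le l}(g_{\mathbf y_q}-A)$. The number $\langle U_{l-1},g_{\mathbf y}-A\rangle$ is a linear combination of the inner products with total absolute coefficient at most $4M$. We therefore know it to within $1/4$. Its $\nu$-average over $\mathbf y$ is zero, so the candidate $\mathbf y_l$ with the least estimate has true value at most $1/2$. As $|g_{\mathbf y}-A|\le1$ pointwise,
$$\|U_l\|^2\le\|U_{l-1}\|^2+2 .$$
Thus the new list has $\|A_{j+1}-A\|=\|U_M\|/M\le\sqrt{2/M}$, which proves (1) for $j+1$.

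There are at most $N(ML)^2$ recursive calls. In each, the quantity $2NmL/\delta$ is replaced by at most a fixed power of itself. The recursion has depth $D$, and the cost bound follows. □

### 3.2. Clipping a product

**Lemma 4.** *Let $0<\delta\le\min\{\tau,1\}$, and let $R$ be a measure with $|R|\le1$ and $\|R\|_\infty\le\tau$. From $\tau$, $\delta$ and the marginals of $R$ alone, one can compute at cost polynomial in $n,K,1/\delta$ a function $H'\le0$ and a product measure $G'$ such that*

1. *$H'+G'$ has the same marginals as $R$;*
2. *$0\le H'+G'\le\tau+\delta$;*
3. *$H'$ has at most $(|R|+\delta)/\tau$ nonzero values.*

PROOF. Assume $R\ne0$, and put $\zeta=\delta/((2n+1)K)$. We maintain a product measure $G(\mathbf u)=\prod_i\theta_i(u_i)$, initially $\Pi R$, and its clipping $F=\min(G,\tau)$. While some pair $(i,a)$ has $|F_i(a)-R_i(a)|>\zeta$, we multiply $\theta_i(a)$ by $R_i(a)/F_i(a)$. Throughout, $\theta_i(a)$ and $F_i(a)$ are positive exactly when $R_i(a)$ is, so the update is well defined.

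*Termination.* Let $\phi(y)=y$ for $y\le\tau$ and $\phi(y)=\tau+\tau\ln(y/\tau)$ for $y>\tau$. Consider
$$\Psi=\sum_{\mathbf u}\big[\phi(G(\mathbf u))-R(\mathbf u)\ln G(\mathbf u)\big],$$
with the convention $0\ln0=0$. Since $R(\mathbf u)\le\tau$, each summand is least when $G(\mathbf u)=R(\mathbf u)$. Since $\phi(y)\le y$, the initial value of $\Psi$ exceeds the resulting lower bound by at most $\sum R\ln(R/\Pi R)\le n\ln K$.

The derivative of $\phi(e^zy)$ in $z$ is $\min(e^zy,\tau)$. It is at most $e^z\min(y,\tau)$ for $z\ge0$ and at least this for $z\le0$. Hence, for every real $z$,
$$\phi(e^zy)-\phi(y)\le\min(y,\tau)(e^z-1).$$
An update with $\rho=R_i(a)$ and $f=F_i(a)$ therefore lowers $\Psi$ by at least
$$\rho\ln\frac\rho f-\rho+f\ \ge\ \frac{(\rho-f)^2}{2\max(\rho,f)}\ \ge\ \frac{\zeta^2}{4}.$$
The last step uses $\rho\le1$ and $|\rho-f|>\zeta$. So there are at most $4n\ln K/\zeta^2$ updates.

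*Cost.* An update moves $F_i(a)$ to a value between $f$ and $\rho$, so it raises $|F|$ by at most 1. The set $W=\{G>\tau\}$ has at most $|F|/\tau$ elements and thus always has polynomial size. We list it by depth-first search, discarding a prefix when its largest completion under $G$ is at most $\tau$. The marginals of $F$ are those of $G$ minus the excesses $G-\tau$ on $W$.

*Output.* At termination put $H'=F-G$ and $G'=\Pi(R-H')$. Part 1 is immediate. Part 3 holds because $H'$ is supported on $W$ and $|F|\le|R|+K\zeta$.

For part 2, note that $G'_i-G_i=R_i-F_i$ has $\ell_1$ norm at most $K\zeta$. The masses $g$ and $g'$ of $G$ and $G'$ therefore differ by at most $K\zeta$. Changing one factor at a time gives
$$\|G'-G\|_1\le|g-g'|+g\sum_i\Big\|\frac{G_i}{g}-\frac{G'_i}{g'}\Big\|_1\le(2n+1)K\zeta=\delta .$$
So $H'+G'$ is within $\delta$ of $F$ at every state, and is at most $\tau+\delta$. It equals $G'\ge0$ outside $W$ and is at least $\tau-\delta\ge0$ on $W$. □

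### 3.3. The CFF algorithm

Fix $\sigma\ge0$ and a tolerance $\delta\in(0,1]$. Put $\tau=1/(\sigma+1)+3\delta$ and $B^0=P^0$. Given $B^{t-1}=H+G$ with at most $\sigma$ spikes, we compute $B^t$ as follows.

**Step 1.** Write $B^{t-1}$ as a mixture of at most $(n+1)\sigma+1$ product distributions. To do this, classify the states that are not spikes by the longest prefix they share with a spike. Each class is a Cartesian product, and $B^{t-1}$ equals $G$ on it. Add one point mass for each spike. From this mixture compute the marginals of $\widehat B^t$ exactly, as FF does for a single product.

**Step 2.** Under each component of the mixture, the probability that the next state begins with $u_1\dots u_j$ is $\mathbb E\prod_{i\le j}C^t_i(u_i\mid\mathbf x_{\hat i})$. Using Lemma 3 with accuracy $\delta/2$ and subtracting $\delta/2$, we can underestimate the $\widehat B^t$-probability of any prefix by at most $\delta$.

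Grow prefixes one coordinate at a time, keeping those whose estimate is at least $\tau-\delta$. Let $H_0$ equal the estimate on the surviving full states, and 0 elsewhere.

**Step 3.** Apply Lemma 4 to $R=\widehat B^t-H_0$, whose marginals are known. Output $B^t=(H_0+H')+G'$.

**End of Algorithm**

**Theorem 5.** *At every time step, CFF has the following properties.*

1. *$B^t$ is a signed $\sigma$-hybrid of $\widehat B^t$.*
2. *The one step error is at most $1/(\sigma+1)+4\delta$.*
3. *For fixed $D$, the cost is polynomial in $n,K,\sigma$ and $1/\delta$, with exponent $2^{O(D)}$.*

PROOF. If $\widehat B^t(\mathbf u)\ge\tau$, then every prefix of $\mathbf u$ survives Step 2 and $R(\mathbf u)\le\delta$. Hence $0\le R\le\tau$, and Lemma 4 applies. It shows that $B^t$ is nonnegative and has the marginals of $\widehat B^t$. It also shows that $B^t-\widehat B^t=(H'+G')-R$ lies between $-\tau$ and $\tau+\delta$. This proves part 2.

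The number of spikes is at most
$$\frac{|H_0|}{\tau-\delta}+\frac{|R|+\delta}{\tau}\le\frac{1+\delta}{1/(\sigma+1)+2\delta}<\sigma+1,$$
which completes part 1.

At most $1/(\tau-\delta)<\sigma+1$ prefixes of each length survive. Step 2 therefore makes polynomially many calls to Lemma 3, and part 3 follows. □

For a fixed horizon, the same steps can be applied directly to the exact distribution.

**Corollary 6.** *For fixed $D$, $K$ and $t$, a signed $\sigma$-hybrid of $P^t$ with error at most $1/(\sigma+1)+4\delta$ can be computed deterministically at cost polynomial in $n,\sigma$ and $1/\delta$.*

PROOF. Give each node an independent random function from parent values to $V$, with its entries drawn from the node's table. Each variable at time $t$ is determined by at most $1+D+\dots+D^t$ of these functions, and each function has at most $K^{K^D}$ possible values. The marginals of $P^t$ can thus be computed by enumeration, and its prefix probabilities by Lemma 3. Now run Steps 2 and 3. □

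## 4. Error analysis

We now determine the optimal errors. The lower bounds hold for every rule for choosing the spikes and their weights, regardless of its cost.

**Theorem 7.** *Fix $K\ge2$, let $\sigma=\sigma(n)$, and let $n\to\infty$.*

1. *If $\sigma$ is constant, then $E_{\rm con}$ and $E_{\rm pos}$ both tend to $\max\{1/(\sigma+1),\,1/e\}$.*
2. *Fix $k\ge1$. If $\sigma/s_{k-1}\to\infty$ and $\sigma/s_k\to c\in[0,\infty)$, then*
$$E_{\rm con}\to e^{-k}\max\{1-c,\ 1/e\}.$$
3. *If $\sigma\to\infty$ and $\sigma/s_1\to c\in[0,\infty)$, then $E_{\rm pos}\to\max\{1-c,0\}/e$.*
4. *Always $E_{\rm sgn}\le1/(\sigma+1)$. If $\ln(\sigma+1)=o(n)$, then $(\sigma+1)E_{\rm sgn}\to1$.*

The table in the introduction follows from parts 2–4 and monotonicity in $\sigma$. We prove the parts in reverse order.

### 4.1. Signed spikes

PROOF OF PART 4. For the upper bound, run Steps 2 and 3 on an arbitrary distribution, using its exact prefix probabilities, and let $\delta\to0$.

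For the lower bound, fix $\delta\in(0,1/2)$ and split the coordinates into two blocks of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. By the Gilbert–Varshamov bound, for large $n$ there are states $\mathbf w^0,\dots,\mathbf w^\sigma$ that vanish on the second block and have pairwise distances at least $n/10$. Let $B$ spread mass $1-\delta$ equally over these states and mass $\delta$ equally over $V^n$.

Suppose a signed $\sigma$-hybrid $Q=H+G$ has error less than $(1-2\delta)/(\sigma+1)$. Then $Q(\mathbf w^j)>\gamma:=\delta/(\sigma+1)$ for every $j$. Since $Q=G$ outside the spikes, at most $\sigma+1/\gamma=2^{o(n)}$ states have $G>\gamma$.

Suppose two of the $\mathbf w^j$, at distance $d$, are not spikes. Exchanging subsets of their coordinates gives $2^{d-1}$ disjoint pairs $\{\mathbf v,\mathbf v'\}$ with $G(\mathbf v)G(\mathbf v')>\gamma^2$. Each pair contains a state with $G>\gamma$, which is impossible because $d\ge n/10$. After renumbering, the spikes are therefore exactly $\mathbf w^1,\dots,\mathbf w^\sigma$.

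We have $G(\mathbf w^0)>\gamma$. For $i$ in the second block, put $z_i=\sum_{a\ne0}\theta_i(a)/\theta_i(0)$, where the $\theta_i$ are the factors of $G$. No spike agrees with $\mathbf w^0$ on the first block. Summing $Q$ over the states that do gives $\gamma\prod_i(1+z_i)\le1$. Hence
$$\mu:=\sum_i\frac{z_i}{1+z_i}\le\ln(1/\gamma)=o(n).$$

Let $Z$ count the nonzero coordinates in the second block. On the event $Z\ge1$ we have $Q=G$. Under $G/|G|$, the variable $Z$ is a sum of independent indicators with mean $\mu$. Conditioning on the first nonzero indicator shows that its mean given $Z\ge1$ is at most $1+\mu$. Thus $\mathbb E_QZ\le1+\mu=o(n)$.

But $Q$ and $B$ have the same marginals, so $\mathbb E_QZ\ge\delta\lfloor n/2\rfloor/2$. This is a contradiction for large $n$, and $\delta$ was arbitrary. □

### 4.2. Positive spikes

PROOF OF PART 3. For the lower bound assume $c<1$. Let $B$ be uniform on the sphere of radius 1 about $\mathbf 0$, and let $H+G$ be a positive hybrid of $B$. Since $B_i(a)=1/s_1$ for $a\ne0$, every spike other than $\mathbf 0$ has weight at most $1/s_1$. Put $r=|G|$ and $m=H(\mathbf 0)+r$. Then $m\ge1-\sigma/s_1=1-c-o(1)$.

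The error at $\mathbf 0$ is $m-r+G(\mathbf 0)$. If $r\le m/2$, this is at least $m/2$. Otherwise, the numbers $p_i=1-G_i(0)/r$ are $O(1/n)$. The sum $r\sum_ip_i$ is at most $m$, because the mean distance from $\mathbf 0$ is 1 and the spikes other than $\mathbf 0$ contribute at least $1-m$ to it. The error is then at least
$$m-r(1-e^{-m/r})-o(1)\ \ge\ m/e-o(1),$$
since $r(1-e^{-m/r})$ increases with $r$ and $r\le m$. This argument does not use $\sigma\to\infty$.

For the upper bound, take any $B$ and put $\tau=\sigma^{-1/2}$. Remove the at most $\sqrt\sigma$ states of probability above $\tau$, leaving a residual $R$. Consider the polytope of measures that are bounded by $\tau$ and have the marginals of $R$. The marginals impose at most $s_1+1$ independent equations. So a vertex $R'$ has at most $s_1+1$ values strictly between 0 and $\tau$, and at most $\sqrt\sigma$ values equal to $\tau$.

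Let $H_1$ be the restriction of $R'$ to its $\lfloor\sigma-\sqrt\sigma\rfloor$ heaviest states, and put $R''=R'-H_1$. Then $|R''|\le\max\{1-c,0\}+o(1)$. The distribution $Q=(B-R)+H_1+\Pi R''$ is a positive $\sigma$-hybrid of $B$. By Proposition 1,
$$-\tau\le Q-B\le H_1+R''+|R''|/e\le\tau+|R''|/e .\qquad\square$$

### 4.3. Conservative spikes

PROOF OF PART 2. *Lower bound.* Let $B$ be uniform on the sphere of radius $j$ about $\mathbf 0$, where $j\in\{k,k+1\}$. Any residual $R$ has mass $r\ge1-\sigma/s_j$ and has $R(\mathbf 0)=0$. The numbers $p_i=1-R_i(0)/r$ sum to $j$ and are at most $j/(nr)$. If $r$ is bounded away from zero, it follows that $\Pi R(\mathbf 0)=re^{-j}-o(1)$.

Taking $j=k$ gives the bound $(1-c)e^{-k}$ when $c<1$. Taking $j=k+1$ gives $e^{-k-1}$.

*Upper bound.* By monotonicity we may assume $c\le1-1/e$. We must then achieve error $(1-c)e^{-k}+o(1)$. All estimates below are uniform in $B$.

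Put $\tau=(\sigma s_{k-1})^{-1/2}$ and remove all states of probability above $\tau$. This uses $o(\sigma)$ spikes. From now on $R$ denotes the current residual and $r$ its mass. Since $\|R\|_\infty\le\tau=o(1)$, it suffices to bound $\max\Pi R$. We call a maximizer of $\Pi R$ a *mode*. When $r>0$, a state is a mode exactly when each of its coordinates maximizes the corresponding marginal of $R$.

We spend the remaining spikes in two stages. The first drains the sphere around a mode. If the mode moves, the second drains the spheres around the old and new modes together.

*Stage A.* Fix a mode $\mathbf u$. Remove the states at distance $k$ from $\mathbf u$ in decreasing order of their residual mass, using one spike for each. Stop when the spikes run out or $\mathbf u$ ceases to be a mode.

*Stage B.* If $\mathbf u$ has ceased to be a mode, there are $i$ and $a$ with $R_i(u_i)<R_i(a)\le R_i(u_i)+\tau$. Let $\mathbf u'$ be $\mathbf u$ with coordinate $i$ changed to $a$. Let $A$ and $A'$ consist of the states at distance $k$ from $\mathbf u$ outside coordinate $i$, whose $i$th value is $u_i$ and $a$ respectively.

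While spikes remain and one of $\mathbf u,\mathbf u'$ is a mode, remove one more state. Take the heaviest remaining state of $A$ if $R_i(u_i)\ge R_i(a)$, and that of $A'$ otherwise. This preserves
$$|R_i(u_i)-R_i(a)|\le\tau.\tag{2}$$
No list runs out, since each has $(1-o(1))s_k$ states and $c<1$.

Consider the final residual. We may assume $r\ge e^{-k-1}$, since otherwise $\max\Pi R\le r$ is small enough. Let $\mathbf w$ be a state and $I$ a set of at most two coordinates. Let $q$ be the fraction of the residual mass at distance exactly $k$ from $\mathbf w$ outside $I$. The states at smaller distance outside $I$ have mass $O(\tau s_{k-1})=o(1)$. The mean distance outside $I$ is therefore at least $k+1-q-o(1)$. As in Proposition 1,
$$e^k\,\Pi R(\mathbf w)\le r\,e^{q-1}\prod_{l\in I}\frac{R_l(w_l)}{r}+o(1).\tag{3}$$

We also use a simple fact about sorted lists. If the heaviest $xs_k$ states of a list of at most $s_k$ states have been removed, the removed mass is at least $x/(1-x)$ times the mass left in the list.

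There are three ways for the process to end.

*Case 1: the spikes run out in Stage A and $\mathbf u$ is still a mode.* Take $\mathbf w=\mathbf u$ and $I=\emptyset$. The number of states removed in Stage A is $xs_k$, with $x=c+o(1)$. Since the total mass is at most 1, we have $r(1+qx/(1-x))\le1$. Up to $o(1)$, the right side of (3) is at most
$$\frac{e^{q-1}}{1+qx/(1-x)} .$$
This is log-convex in $q\in[0,1]$. Its values at the endpoints are $1/e$ and $1-x$, and both are at most $1-c+o(1)$.

*Case 2: the spikes run out in Stage B and some $\mathbf w\in\{\mathbf u,\mathbf u'\}$ is a mode.* The two stages have removed the heaviest $xs_k$ states of $A$ and the heaviest $x's_k$ states of $A'$. Only $O(s_{k-1})$ of the states removed in Stage A lie outside $A$, so $x+x'=c+o(1)$.

Let $y$ and $y'$ be the fractions of the residual mass in $A$ and $A'$. Let $\beta$ be the fraction whose $i$th value is neither $u_i$ nor $a$. By (2), both $y$ and $y'$ are at most $1/2+o(1)$, and
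$$R_i(w_i)/r\le(1-\beta)/2+o(1)\le e^{-\beta}/2+o(1).$$
Apply (3) with $I=\{i\}$, for which $q\le y+y'+\beta$. Up to $o(1)$, its right side is at most
$$\frac{e^{y+y'-1}}{2\big(1+yx/(1-x)+y'x'/(1-x')\big)} .$$
This is log-convex in $(y,y')$, so it suffices to check the corners of $[0,1/2]^2$. At three of them it is at most $e^{-1/2}/2<1/e\le1-c$. At $(1/2,1/2)$ it equals
$$\Big(\frac1{1-x}+\frac1{1-x'}\Big)^{-1}\le\frac{2-x-x'}4\le1-c+o(1),$$
where the last step uses $c\le1-1/e<2/3$.

*Case 3: neither $\mathbf u$ nor $\mathbf u'$ is a mode.* One of them was a mode before the last removal, so each of its coordinates is still within $\tau$ of maximizing its marginal. Let $\mathbf w$ be a mode. By (2),
$$R_i(w_i)\le\min\{R_i(u_i),R_i(a)\}+2\tau .$$
If $w_i\notin\{u_i,a\}$, this gives $R_i(w_i)\le r/3+2\tau$. Otherwise $w_l\ne u_l$ for some $l\ne i$, and both $R_i(w_i)$ and $R_l(w_l)$ are at most $r/2+2\tau$. Apply (3) with $I=\{i\}$ or $I=\{i,l\}$ respectively, and with $q\le1$. Its right side is at most $1/3+o(1)$, and $1/3<1/e\le1-c$.

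In every case $\max\Pi R\le(1-c)e^{-k}+o(1)$. □

PROOF OF PART 1. Removing the $\sigma$ heaviest states leaves $\|R\|_\infty\le1/(\sigma+1)$. Proposition 1 then gives $E_{\rm con}\le\max\{1/(\sigma+1),1/e\}$. Conversely, $E_{\rm pos}\ge1/(\sigma+1)-o(1)$ by part 4. The lower bound in part 3, with $c=0$, gives $E_{\rm pos}\ge1/e-o(1)$. □

### 4.4. Small errors and sparse networks

The distributions used above involve a constraint on all the variables at once. For small errors, the same exponent of $n$ already arises when only two variables are correlated.

**Theorem 8.** *Fix $K\ge2$, and let $\epsilon=\epsilon(n)\to0$ with $\ln(1/\epsilon)=n^{o(1)}$. The least $\sigma$ for which $E_{\rm con}(n,\sigma)\le\epsilon$ is $n^{(1+o(1))\ln(1/\epsilon)}$. The lower bound holds already for the distribution $P^1$ of a DBN in which every node has at most one parent and two children.*

PROOF. Write $\ell=\ln(1/\epsilon)$. For the upper bound, put $k=\lceil\ell\rceil$ and remove every state of probability above $\tau=\epsilon/((k+1)(nK)^k)$. This takes at most $1/\tau=n^{(1+o(1))\ell}$ spikes.

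If the residual has mass $r\le\epsilon$, we are done. Otherwise, every ball of radius $k$ holds at most a fraction $1/(k+1)$ of the residual mass. Then $\lambda(\mathbf u)\ge k$ for every $\mathbf u$, and Proposition 1 gives $\Pi R\le\epsilon$. Also $R\le\tau\le\epsilon$.

For the lower bound, fix $\gamma\in(0,1/4)$. Put $\mu=(1-3\gamma)\ell$ and $p=\mu/(n-2)$. At time 0 the variables are independent, $X_1$ is a fair bit, and $X_3,\dots,X_n$ are bits equal to 1 with probability $p$. At time 1, $X_2$ takes the value $1-X_1$ and every other variable keeps its value. Thus $P^1(\mathbf 0)=0$.

Suppose a conservative hybrid of $P^1$ has $|H|\le\gamma$. Then $R_1(0)$ and $R_2(0)$ are at least $1/4$, and $r\ge1-\gamma$. Hence
$$\Pi R(\mathbf 0)\ge\frac1{16}\Big(1-\frac p{1-\gamma}\Big)^{n-2}=\frac1{16}\exp\Big(-(1+o(1))\frac{1-3\gamma}{1-\gamma}\,\ell\Big)>\epsilon$$
for large $n$. So error at most $\epsilon$ requires $|H|>\gamma$.

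By Chebyshev's inequality, the states with fewer than $(1-\gamma)\mu$ ones among $X_3,\dots,X_n$ have total probability $o(1)$. Every other state has probability at most $p^{(1-\gamma)\mu}$. Therefore
$$\sigma\ge\frac\gamma2\,p^{-(1-\gamma)\mu}=n^{(1-\gamma)(1-3\gamma)(1-o(1))\ell}.$$
Letting $\gamma$ tend to zero slowly completes the proof. □

## 5. Discussion

The expectation that $\sigma$ spikes give a one step error of about $1/\sigma$ is correct once spikes may subtract probability. With the conservative spikes of HFF, no selection rule comes close in the worst case. These bounds do not conflict with the improvements observed in [1] on particular pathway models.

A small one step error does not in general imply a small cumulative error. The passage from one to the other in [1, Theorem 3 and Lemma 4] assumes that stochastic matrices do not expand the maximum norm, and they can. Consider the binary DBN that keeps $X_1$ and resets all other variables to 0. The uniform distributions on $\{X_1=0\}$ and $\{X_1=1\}$ are at distance $2^{1-n}$, while their images are at distance 1. Doubly stochastic transition matrices do not expand this norm, so for them the cumulative error of CFF at time $t$ is at most $t(1/(\sigma+1)+4\delta)$. For other DBNs of bounded in-degree, Corollary 6 gives a cumulative bound, but its running time has an exponent that grows with $t$.

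Finally, the exponent in Lemma 3 makes CFF a theoretical algorithm as it stands. The clipping routine does not share this exponent and needs only marginals and a valid threshold. It would be worth testing whether clipping, combined with a cheaper search for heavy states, improves the computed marginals of pathway models.
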